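\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\N}{\mathcal N}
\newcommand{\Gn}{\mathcal G_n}
\newcommand{\err}{\operatorname{err}}
\newcommand{\nc}{\operatorname{nc}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\title{Implicit Bias of Linear RNNs at Finite Width:\\ Sharp Thresholds for the Convolutional Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Emami et al.\ showed that gradient descent trains an infinitely wide linear recurrent neural network (RNN) like a convolution whose taps have geometrically decaying learning rates. They deduced a bias toward short memory. We determine how long this equivalence lasts at finite width $n$, uniformly in the sequence length. At training time $t$, the two models differ by $O(t\log^3 n/n)$ on arbitrary data and by $O(t\log^2 n/n)$ on well-conditioned data, up to an additive $n^{-1/2}\operatorname{polylog}n$. Both rates are attained, logarithms included, and we compute the leading constant on two tasks. For white inputs of length $T$ and recurrent variance $\nu_W<1$, the equivalence holds throughout training for all bounded targets if and only if $T^2\nu_W^{-T}=o(n)$. The short-memory bound extends to the same range of widths and times.
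\end{abstract}

\section{Introduction}

Recurrent networks trained by gradient descent have difficulty learning long-range dependence \cite{bengio}. For linear RNNs, Emami, Sahraee-Ardakan, Pandit, Rangan and Fletcher \cite{emami} explained this through the neural tangent kernel (NTK). As the width $n$ tends to infinity, the RNN trains like a convolutional model in which lag $j$ is learned at a rate $\rho_j\asymp(j+1)\nu_W^j$. Here $\nu_W<1$ is the initial variance of the recurrent weights.

That theorem fixes the sequence length and the data before taking the limit, and it gives no rate. Yet lag $j$ is learned only at the exponentially late time $1/\rho_j$. Long memory is therefore where a finite network is most likely to depart from its limit. This paper finds where the departure occurs.

\paragraph{Main Contributions:}
\begin{itemize}
\item We bound the distance between the RNN and the convolutional model for all sequence lengths. The bound holds up to training time of order $n/\log^3n$ for arbitrary data, and $n/\log^2n$ for well-conditioned data (Theorem~\ref{thm:upper}).
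\item We compute the first finite-width correction on two long-memory tasks (Theorem~\ref{thm:lower}). It matches both upper bounds, and it identifies the width at which the equivalence holds for all time (Corollary~\ref{cor:sharp}).
\item We prove the implicit bias bound of \cite{emami} at finite width, for all lags at once (Theorem~\ref{thm:bias}).
\end{itemize}

\paragraph{Prior Work}
The NTK was introduced in \cite{jacot} and computed for recurrent networks of fixed length in \cite{rntk,emami}. The closest quantitative comparison of trajectories that we know is due to Boix-Adser\`a and Littwin \cite{boix}, who sharpened \cite{chizat}. In the present scaling, their bound on the linearization error under gradient flow is $O(t/\sqrt n)$. It is tight for general smooth models and is informative only for $t\ll\sqrt n$.

Wang et al.\ \cite{wang} prove that linear RNNs learn stable systems at a width independent of the sequence length. Their width requirement contains the fourth power of the number of steps. As they do, we truncate at lag $O(\log n)$ and use near-orthogonality of the state impulse response at initialization. They also state a bound like our Lemma~\ref{lem:powers}, which we prove with the stronger tail needed here. Finite-width convergence results for nonlinear RNNs appear in \cite{allenzhu,cayci}, and slow learning of long memory is analyzed in \cite{li}. Seleznova \cite{seleznova} describes finite-width signal propagation in linear recurrences at initialization, and asks when growing recurrent depth breaks the kernel description of training. Corollary~\ref{cor:sharp} answers this for strictly stable initialization.

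At fixed depth, the kernel is known to drift by order $1/n$ rather than $1/\sqrt n$ \cite{dyer,huang}; see also the expansions in \cite{bordelon}. We use a form of the same cancellation. The additional difficulty here is that the weights are shared, the relevant depth grows with $n$, and kernel eigenvalues nearly as small as $1/n$ must be controlled to relative accuracy.

\section{Linear RNN and Convolutional Models}

\paragraph{Linear RNNs}
The model of \cite{emami} has $n$ hidden units, $n_x$ inputs and $n_y$ outputs:
\[
h_k=n^{-1/2}Wh_{k-1}+Fx_k,\qquad \widehat y_k=n^{-1/2}Ch_k,\qquad h_{-1}=0,\quad 0\le k<T.
\]
The entries of $W,F,C$ start as independent centered Gaussians with variances $\nu_W\in(0,1)$, $\nu_F>0$ and $\nu_C>0$. The output is $\widehat y_k=\sum_{j\le k}L_jx_{k-j}$, where $L_j=n^{-(j+1)/2}CW^jF$ is the impulse response. Impulse responses and their coefficients carry the Frobenius norm. For other matrices, $\|\cdot\|$ is the operator norm.

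\paragraph{Training}
We run gradient descent in $(W,F,C)$, with step $\eta$, on $\frac12\|\A L-y\|^2$. Here $\A$ is any linear map of $L=(L_j)_{j<T}$ into a Hilbert space. This covers the squared loss on any training set, taken over all outputs or only some. Write $L^\ell$ for the impulse response after $\ell$ steps. We call $\eta\ell$ the \emph{training time}.

\paragraph{Scaled Convolutional Model}
Put
\[
s_j=\sqrt{\nu_C\nu_F\nu_W^j},\qquad d_j=\frac j{\nu_W}+\frac1{\nu_F}+\frac1{\nu_C},\qquad \rho_j=s_j^2d_j .
\]
The $\rho_j$ are the scale factors of \cite{emami}. Let $D$ multiply lag $j$ by $\rho_j$. The convolutional model has parameters $\bar L_j/\sqrt{\rho_j}$, so gradient descent on it reads
\[
\bar L^{\ell+1}=\bar L^\ell-\eta D\A^*(\A\bar L^\ell-y),\qquad \bar L^0=L^0 .
\]
For $t\in(0,\infty]$, we study
\[
\err(t)=\sup_{\eta\ell\le t}\|\A(L^\ell-\bar L^\ell)\|.
\]

\paragraph{Data}
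Fix $R\ge2$ and $\lambda\in(0,1]$. A problem $(T,\A,y,\eta)$ is \emph{admissible} if
\[
\|\A\|\le1,\qquad \|\A L^0-y\|\le R,\qquad 0<\eta\le 1/\max_{j\ge0}\rho_j .
\]
The first condition normalizes the loss. The second holds for all $\|y\|\le1$ on the event
\[
\mathcal B_R=\Big\{\textstyle\sum_{j\ge0}\|L_j^0\|^2\le(R-1)^2\Big\}.
\]
This event has probability at least $1-b/R^2-e^{-\sqrt n}$, with $b$ independent of $R$ and $n$ (Appendix~\ref{app:random}).

A \emph{profile} is a sequence $(\omega_j)_{j<T}$ with $\omega_0=1$ and $\omega_j/2\le\omega_{j+1}\le\omega_j$. Let $\Omega$ multiply lag $j$ by $\omega_j$. The data are \emph{well conditioned} with profile $\omega$ if
\[
\lambda\Omega\preceq\A^*\A\preceq\Omega .
\]
For example, the population loss for white inputs has $\A^*\A=\Omega$. The profile is $\omega_j=1-j/T$ if the loss is averaged over all outputs, and $\omega_j=1$ if only the last output is used. The time scale of the last lag is
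\[
t_T=1/(\omega_{T-1}\rho_{T-1}).
\]

\paragraph{Conventions}
Constants, including those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\nu_W,\nu_F,\nu_C,n_x,n_y,R,\lambda$. We assume that $n$ exceeds such a constant. We write $\delta_n=n^{-1/2}\log^\kappa n$, where $\kappa$ is a sufficiently large constant.

\section{Equivalence of the Two Models at Finite Width}

\subsection{The Error Bound}

\begin{theorem}\label{thm:upper}
There are a constant $c>0$ and an event $\Gn$, determined by the initialization and of probability at least $1-1/n$, on which the following holds for every admissible problem and every $t\in(0,\infty]$. Set
\begin{align*}
\text{\rm(a)}\quad \Delta&=\frac{t\log^3n}{n}&&\text{for arbitrary data, or}\\
\text{\rm(b)}\quad \Delta&=\frac{\min(t,t_T)\log^2n}{n}&&\text{for well-conditioned data.}
\end{align*}
If $\Delta\le c$, then $\err(t)\lesssim\Delta+\delta_n$.
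\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

There is no restriction on $T$ or on the number of samples, and (a) needs no lower bound on the spectrum of the kernel. In case (b) the filters themselves are close, since $\sum_j\omega_j\|L_j^\ell-\bar L_j^\ell\|^2\le\err(t)^2/\lambda$.

The proof expresses the NTK through the Gram matrices of the forward and backward state impulse responses. We expand these matrices in the past gradients. Terms of odd order nearly vanish, and a term of order $p$ is concentrated on at most $2^p$ diagonals. The first fact gives (a). The second lets us bound the interaction between lags in an $\ell^1$ norm, which saves a logarithm in (b).

\subsection{The First Finite-Width Correction}

Let $n_x=n_y=1$, fix a lag $J\ge1$, and consider two tasks. In both, $\|y\|=1$.

\emph{Task I (pure delay).} Take any $T>J$, any profile, and $\A^*\A=\Omega$. Let $y=\A e_J/\sqrt{\omega_J}$, where $e_J$ is the unit delay by $J$. Put
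\[
\mu=\omega_J\rho_J,\qquad \beta=\frac{J^2}{3\nu_W\,n\mu}.
\]

\emph{Task II (one sequence, last output).} Take $T=J+1$ and $x_k=\sqrt{1-\nu_W}\,\nu_W^{k/2}$. Let $\A L=\sum_jL_jx_{J-j}$ and $y=1$. Put
\[
\mu=\sum_{j\le J}\rho_jx_{J-j}^2,\qquad \beta=\frac{2J^3}{35\nu_W\,n\mu}.
\]

\begin{theorem}\label{thm:lower}
There is a constant $c_1>0$ such that the following holds on $\Gn$ for either task, whenever it is admissible and $n^{-1/2}\le\beta\le c_1$. For every $\ell$ with $\tau=\mu\eta\ell\le1$,
\[
\langle y,\A(L^\ell-\bar L^\ell)\rangle
=\beta e^{-\tau}\int_0^\tau(1-e^{-u})^2\,du+O\Big(\beta^{3/2}+\frac\beta{\log n}+\delta_n\Big).
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

The leading term is positive. When it dominates, the finite RNN learns the target faster than the convolutional model predicts.

\subsection{Sharp Thresholds}

\begin{corollary}\label{cor:sharp}
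Let $n_x=n_y=1$, fix $t$ and an admissible $\eta$, and work on $\Gn\cap\mathcal B_R$. Let $\err^*$ be the supremum of $\err(t)$ over problems with $\|\A\|\le1$ and $\|y\|\le1$. In case (a) all lengths are allowed. In case (b) the data are well conditioned, with given length and profile. Then
\[
\err^*\gtrsim\min(\Delta,1)\qquad\text{whenever }\Delta\ge\delta_n\log n .
\]
Hence $\err^*\asymp\Delta$ for $\delta_n\log n\le\Delta\le c$. If $t,\eta,T,\omega$ vary with $n$, then $\err^*\to0$ if and only if $\Delta\to0$. For $t=\infty$ in case (b), this condition is
\[
T^2\nu_W^{-T}=o(n)\ \text{ if }\omega_j=1-j/T,\qquad\quad T\nu_W^{-T}=o(n)\ \text{ if }\omega_j=1 .
\]
\end{corollary}
\begin{proof} See Appendix~\ref{app:cor}. \end{proof}

\section{Implicit Bias at Finite Width}

Theorem 4.1 of \cite{emami} bounds $\limsup_{n\to\infty}\|L_j^\ell-L_j^0\|$ by a multiple of $\rho_j\eta\ell$. In the following version, the lags, the sequence length and the number of steps may all grow with the width.

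\begin{theorem}\label{thm:bias}
Under the hypotheses of Theorem~\ref{thm:upper}, for every nonempty set $\mathcal I$ of lags and every $\ell$ with $\eta\ell\le t$,
\[
\Big(\sum_{j\in\mathcal I}\|L_j^\ell-L_j^0\|^2\Big)^{1/2}\le 3R\,\eta\ell\max_{j\in\mathcal I}\rho_j+O\big((\Delta+\delta_n)^2\big).
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:bias}. \end{proof}

For example, let $t\to\infty$ with $t=o(n/\log^3n)$, and fix $a>1$. On any admissible problem, the whole impulse response beyond lag $a\log t/\log(1/\nu_W)$ moves by $o(1)$. Thus the learned memory is at most logarithmic in the training time, for times almost linear in the width.

\section{Conclusion}

For long sequences, a linear RNN of width $n$ follows its convolutional limit until time $n/\log^2n$ on well-conditioned data, and until time $n/\log^3n$ in the worst case. The example attaining the second threshold uses a loss on the last output only. Our results concern full-batch gradient descent and a fixed $\nu_W<1$, and the minimum width required by the proofs is very large. We do not treat the critical case $\nu_W=1$ or the dynamics past the threshold.

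\appendix
\section{Background and Notation}

\paragraph{Three Known Facts}
(F1) \cite{pisier} If $f$ is a polynomial in independent $N(0,1/n)$ variables and $q\ge2$, then $\|f-\mathbb Ef\|_{L^q}\lesssim\sqrt{q/n}\,\big\||\nabla f|\big\|_{L^q}$.

(F2) \cite{ns} Let $l_i$ be the creation operators on full Fock space, with vacuum $e_\emptyset$. Thus $l_i^*l_j=\delta_{ij}I$ and $l_i^*e_\emptyset=0$. The operators $l_i+l_i^*$ form a free semicircular family. Put $\mathsf c=l_1+l_2^*$. For a word $w$ in a letter and its adjoint, $\nc(w)=\langle e_\emptyset,w(\mathsf c,\mathsf c^*)e_\emptyset\rangle$ counts the noncrossing pairings of $w$ in which every pair joins opposite letters.

(F3) \cite[Theorem 2.1, arXiv numbering]{bbvh} Let $\mathsf X=A_0+\sum_ig_iA_i$, with self-adjoint $N\times N$ coefficients and independent standard Gaussians $g_i$. Put $\sigma^2=\|\sum_{i\ge1}A_i^2\|$ and $v^2=\sup_{\|M\|_F\le1}\sum_{i\ge1}|\tr A_iM|^2$. With probability at least $1-e^{-u^2}$, every eigenvalue of $\mathsf X$ is within $O(\sqrt{v\sigma}\log^{3/4}N+vu)$ of the spectrum of the free model $A_0\otimes I+\sum_iA_i\otimes(l_i+l_i^*)$.

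\paragraph{Normalized Parameters}
Let $m=\lceil40\log n/\log(1/\nu_W)\rceil$ and
\[
\theta=(G,B,Z)=\Big(\frac W{\sqrt{n\nu_W}},\frac F{\sqrt{n\nu_F}},\frac{C^\top}{\sqrt{n\nu_C}}\Big),\qquad\text{so that}\quad L_j=\sqrt n\,s_jZ^\top G^jB .
\]
The initial point $\theta_0=(G_0,B_0,Z_0)$ has independent $N(0,1/n)$ entries. We use the Hilbert norm $\|\theta\|_\nu^2=\nu_W\|G\|_F^2+\nu_F\|B\|_F^2+\nu_C\|Z\|_F^2$. Put
\[
u_a=(G^\top)^aZ,\qquad v_b=G^bB,\qquad U=[u_0,\dots,u_m],\qquad V=[v_0,\dots,v_m].
\]

A \emph{control} is a sequence $\gamma=(\gamma_j)_{j\ge0}$ of $n_y\times n_x$ matrices that vanish for $j>m$. Let $H(\gamma)=(\gamma_{a+b+1})_{0\le a,b\le m}$. The gradient of $\sum_j\langle\gamma_j,Z^\top G^jB\rangle$ for the norm $\|\cdot\|_\nu$ is
\begin{equation}\label{eq:X}
X(\theta;\gamma)=\Big(\frac{UH(\gamma)V^\top}{\nu_W},\ \frac{\sum_ju_j\gamma_j}{\nu_F},\ \frac{\sum_jv_j\gamma_j^\top}{\nu_C}\Big).
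\end{equation}
Let $\|\gamma\|_H$ be the operator norm of the block Hankel matrix $(\gamma_{a+b})_{a,b\ge0}$, and let $|\gamma|_1$ be the sum of the absolute values of all entries of $\gamma$. Then
\[
\|\gamma\|_H\le|\gamma|_1\lesssim m\|\gamma\|_H,\qquad \|\gamma\|_H^2\le\sum_j(j+1)\|\gamma_j\|_F^2 .
\]
The matrix $H(\gamma)$, the block column $(\gamma_j)_j$ and the corresponding block row all have norm at most $\|\gamma\|_H$.

\paragraph{Controlled Paths}
Consider any finite sequence
\begin{equation}\label{eq:path}
\theta_{\ell+1}=\theta_\ell+X(\theta_\ell;\gamma_\ell)+\xi_\ell,
\end{equation}
with controls $\gamma_\ell$ and disturbances $\xi_\ell$, extended to real times by linear interpolation. We measure its size by
\[
\epsilon=m^{3/2}\sum_\ell\|\gamma_\ell\|_H,\qquad \epsilon_1=m^{3/2}\sum_\ell|\gamma_\ell|_1,\qquad \epsilon'=m^{3/2}\sum_\ell\|\xi_\ell\|_\nu .
\]
For a block matrix $\Gamma$, put $\|\Gamma\|_{\rm d}=\sum_k\max_{a-b=k}\|\Gamma_{ab}\|$. The following is our main technical result. It is proved in Appendix~\ref{app:random}, where $\Gn$ is defined.

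\begin{proposition}\label{prop:gram}
There is a constant $\epsilon_0>0$ such that the following holds on $\Gn$ for every path \eqref{eq:path}. Let $\theta,\theta'$ be points of the path, with matrices $U,V$ and $U',V'$. Let $\Gamma$ be $U^\top U'$ or $V^\top V'$.
\begin{itemize}
\item[\rm(a)] If $\epsilon,\epsilon'\le\epsilon_0$, then $\|U\|,\|V\|\le3$, $\max_{k\le m}\|G^k\|\le m$, and $\|\Gamma-I\|\lesssim\epsilon^2+\epsilon'+\delta_n$.
\item[\rm(b)] If $\epsilon_1,\epsilon'\le\epsilon_0$, then also $\|\Gamma-I\|_{\rm d}\lesssim\epsilon_1^2+m\epsilon'+\delta_n$.
\end{itemize}
\end{proposition}

\section{Proofs}

Throughout this appendix we work on $\Gn$ with an admissible problem.

\subsection{The Kernel During Training}

Let $r^\ell=\A L^\ell-y$ and $g^\ell=\A^*r^\ell$. Gradient descent is a path \eqref{eq:path} with $\gamma_{\ell j}=-\eta s_jg_j^\ell/\sqrt n$ for $j\le m$, where $g_j^\ell=0$ if $j\ge T$. The disturbance $\xi_\ell$ is the contribution of the lags above $m$.

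\begin{lemma}\label{lem:kernel}
Suppose the first $k$ steps have $\epsilon\le\epsilon_0$, that $\|r^\ell\|\le2R$ for $\ell<k$, and that either $T\le m+1$ or $\eta k\le n$. Then $\epsilon'\le n^{-8}$, and for $\ell<k$,
\begin{equation}\label{eq:step}
L^{\ell+1}=L^\ell-\eta(D+\E_\ell+\N_\ell)g^\ell,\qquad \|D^{-1/2}\E_\ell D^{-1/2}\|\lesssim\epsilon^2+\delta_n,\qquad \|\N_\ell\|\le n^{-9},
\end{equation}
with $\N_\ell=0$ if $T\le m+1$. If also $\epsilon_1\le\epsilon_0$, then for every $g$,
\begin{equation}\label{eq:l1}
\sum_i\frac{\|(\E_\ell g)_i\|}{s_id_i}\lesssim(\epsilon_1^2+\delta_n)\sum_{j\le m}s_j\|g_j\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal J(\theta)$ be the Jacobian of $L$ with respect to $(W,F,C)$. Wherever the conclusions of Proposition~\ref{prop:gram}(a) hold, we have $\|B\|,\|Z\|\le3$ and $\|G^j\|\le m^{1+j/m}$ for all $j$. The lag-$j$ part of $\mathcal J$ then has norm
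\[
O\big(s_j(j+1)m^{2+j/m}\big)=O(m^2\nu_W^{j/4}).
\]
So $\|\mathcal J\|\lesssim m^2$, and the part with lags above $m$ has norm $O(m^2n^{-10})$. This gives $\|\xi_\ell\|_\nu\lesssim\eta m^2n^{-10}$, and $\xi_\ell=0$ if $T\le m+1$. By induction on the steps, $\epsilon'\le n^{-8}$ and the proposition applies to the whole path.

Exactly, $L^{\ell+1}-L^\ell=-\eta K_\ell g^\ell$, where $K_\ell=\int_0^1\mathcal J(\theta_{\ell+u})\mathcal J(\theta_\ell)^*du$. Let $\E_\ell$ consist of the blocks of $K_\ell-D$ with both lags at most $m$, and let $\N_\ell$ be the rest. The bounds above give $\|\N_\ell\|\le n^{-9}$.

For $g,g'$ supported on lags at most $m$, put $\alpha_j=s_jg_j$ and $\alpha_j'=s_jg_j'$. By \eqref{eq:X},
\begin{align}
\langle g,\mathcal J(\theta)\mathcal J(\theta')^*g'\rangle&=\langle X(\theta;\alpha),X(\theta';\alpha')\rangle_\nu\notag\\
&=\frac{\langle H(\alpha),U^\top U'H(\alpha')V'^\top V\rangle}{\nu_W}
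+\sum_{i,j}\Big\langle\alpha_i,\frac{u_i^\top u_j'\alpha_j'}{\nu_F}+\frac{\alpha_j'v_j'^\top v_i}{\nu_C}\Big\rangle.\label{eq:kernel}
\end{align}
If both Gram matrices are replaced by $I$, this equals $\sum_jd_j\langle\alpha_j,\alpha'_j\rangle=\langle g,Dg'\rangle$. By Proposition~\ref{prop:gram}(a) and Cauchy--Schwarz, the replacement costs $O(\epsilon^2+\delta_n)\|D^{1/2}g\|\|D^{1/2}g'\|$. This proves \eqref{eq:step}.

For $i\in\mathbb Z$, let $\varphi(i)$ be the largest norm of a block of $U^\top U'-I$ or $V^\top V'-I$ at distance $|i|$ from the main diagonal. Put $\psi=2\varphi+\varphi*\varphi$. For lags $(i,j)$, the first term of \eqref{eq:kernel} is a sum over $a+b=i-1$ and $a'+b'=j-1$. For each of the $i$ pairs $(a,b)$, the deviations from the identity case sum over $(a',b')$ to at most $\psi(i-j)$. Hence block $(i,j)$ of $\mathcal J(\theta)\mathcal J(\theta')^*-D$ has norm at most $s_is_jd_i\psi(i-j)$. Proposition~\ref{prop:gram}(b) gives $\sum_i\psi(i)\lesssim\epsilon_1^2+\delta_n$. Summing over $i$ and integrating in $u$ proves \eqref{eq:l1}.
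\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

If $T>m+1$, then $t_T\ge n$. So for $c\le1$, in both cases, either $T\le m+1$ or $t\le n$.

Write $\varepsilon=\epsilon$ in case (a) and $\varepsilon=\epsilon_1$ in case (b). Fix a small constant $\epsilon_2\le\epsilon_0$. We prove the following by induction on $k$, for $\eta k\le t$:
\begin{equation}\label{eq:hyp}
\|r^\ell\|\le2R\ \text{ for }\ell<k,\qquad\text{and the first $k$ steps have }\varepsilon\le\epsilon_2 .
\end{equation}
For $k=0$ there is nothing to prove. Assume \eqref{eq:hyp}, so that Lemma~\ref{lem:kernel} applies.

\paragraph{Energy Estimates}
Put $M=\A D^{1/2}$ and $K=MM^*$, so that $\eta\|K\|\le1$. For any $x$ and $f$, expanding the square gives
\begin{equation}\label{eq:square}
\|x-\eta M(M^*x+f)\|^2\le\|x\|^2-\eta\|M^*x\|^2+\eta\|f\|^2 .
\end{equation}
Let $\bar r^\ell=\A\bar L^\ell-y$, so $\|\bar r^\ell\|\le R$. By \eqref{eq:step}, both $x=r^\ell$ and $x=r^\ell-\bar r^\ell$ are updated by the map in \eqref{eq:square} with
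\[
f=D^{-1/2}\E_\ell D^{-1/2}M^*r^\ell,
\]
apart from the term $-\eta\A\N_\ell g^\ell$. Over all steps, that term changes the squared norms by $O(n^{-8})$. We have $\|f\|\lesssim(\varepsilon^2+\delta_n)\|M^*r^\ell\|$, and $\|f\|\le\frac12\|M^*r^\ell\|$ if $\epsilon_2$ is small. Summing \eqref{eq:square} for the first choice of $x$, and then for the second, gives
\begin{gather}
\|r^k\|^2+\tfrac34\sum_{\ell<k}\eta\|M^*r^\ell\|^2\le R^2+O(n^{-8}),\label{eq:energy}\\
\|r^k-\bar r^k\|\lesssim\varepsilon^2+\delta_n.\label{eq:diff}
\end{gather}
In particular $\|r^k\|\le2R$.

It remains to show that, if $\eta(k+1)\le t$, the first $k+1$ steps satisfy
\begin{equation}\label{eq:goal}
\varepsilon^2\lesssim\Delta+n^{-1/2}.
\end{equation}
For small $c$ this closes the induction, and \eqref{eq:diff} then proves the theorem.

\paragraph{Arbitrary Data}
We have $\|\gamma_\ell\|_H\lesssim\eta n^{-1/2}\|M^*r^\ell\|$. Since $\eta\|M^*r^k\|^2\le\|r^k\|^2$, \eqref{eq:energy} gives $\sum_{\ell\le k}\eta\|M^*r^\ell\|^2\lesssim1$. Cauchy--Schwarz yields $\epsilon^2\lesssim m^3t/n$, which implies \eqref{eq:goal}.

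\paragraph{Well-Conditioned Data}
We need an $L^1$ maximal regularity estimate in the spirit of \cite{dpg}, which we prove directly. Put
\[
[r]=\sum_js_j\|(\A^*r)_j\|,\qquad \mu_j=\omega_j\rho_j,\qquad \phi(u)=\big(u\log(2+u)\big)^{-1/2}.
\]
The definition of a profile gives $\mu_{j+i}d_{j+i}\lesssim\nu_W^{i/2}\mu_jd_j$ and $\log(2+1/\mu_j)\asymp d_j$. So each dyadic interval contains $O(1)$ of the $\mu_j$, and $\phi(1/\mu_j)\asymp\sqrt{\mu_j/d_j}=s_j\sqrt{\omega_j}$. The function $\phi$ is decreasing, and
\begin{equation}\label{eq:phi}
\phi(u/x)\lesssim\phi(u)\max(x^{1/2},x^{3/4})\qquad(u,x>0).
\end{equation}

For any $r$, let $\tilde g=\Omega^{-1/2}\A^*r$. The conditioning hypothesis gives $\|\tilde g\|\le\|r\|$ and $\sqrt\lambda\|\Omega D\tilde g\|\le\|Kr\|$. Hence $(1+u\mu_j)\|\tilde g_j\|\lesssim\|r\|+u\|Kr\|$ for all $u>0$. By \eqref{eq:phi},
\[
\sum_j\frac{\phi(1/\mu_j)}{1+u\mu_j}\lesssim\phi(u)\sum_j\min\big((u\mu_j)^{1/2},(u\mu_j)^{-1/4}\big)\lesssim\phi(u).
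\]
It follows that
\begin{equation}\label{eq:interp}
[r]\lesssim\phi(u)\big(\|r\|+u\|Kr\|\big).
\end{equation}

Let $P=I-\eta K$ and $u=\eta(i+1)$. The spectral theorem gives $\|K^bP^i\|\lesssim u^{-b}$ for $b=0,1,2$. So \eqref{eq:interp} implies
\begin{equation}\label{eq:semi}
[P^ir]\lesssim\phi(u)\|r\|,\qquad [P^iKr]\lesssim u^{-1}\phi(u)\|r\| .
\end{equation}
Suppose $f$ is supported on lag $j$. Then $\|\A f\|\le\sqrt{\omega_j}\|f\|$. Also $\A f=Kr$ for $r=\A(\A^*\A)^{-1}D^{-1}f$, and $\|r\|\lesssim\sqrt{\omega_j}\|f\|/\mu_j$. Using the better of the two bounds in \eqref{eq:semi}, and then \eqref{eq:phi},
\[
\sum_{i\ge0}\eta[P^i\A f]\lesssim\sqrt{\omega_j}\|f\|\int_0^\infty\phi(u)\min\Big(1,\frac1{u\mu_j}\Big)du\lesssim\frac{\sqrt{\omega_j}\|f\|}{\sqrt{\mu_jd_j}}=\frac{\|f\|}{s_jd_j}.
\]
Therefore, for every $f$,
\begin{equation}\label{eq:maxreg}
\sum_{i\ge0}\eta[P^i\A f]\lesssim\sum_j\frac{\|f_j\|}{s_jd_j}.
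\end{equation}

We bound $\sum_{\ell\le k}\eta[P^\ell r^0]$ in two ways. By \eqref{eq:semi} it is $O(\int_0^t\phi)=O(t\phi(t))$. It is also unchanged if $r^0$ is replaced by its projection $\A f$ onto the range of $\A$, and $\sqrt{\omega_j}\|f_j\|\le R/\sqrt\lambda$. So by \eqref{eq:maxreg} it is
\[
O\Big(\sum_{j<T}(\mu_jd_j)^{-1/2}\Big)=O(t_T\phi(t_T)).
\]

Put $t_*=\min(t,t_T)$ and $Y=\sum_{\ell\le k}\eta[r^\ell]$. By \eqref{eq:step},
\[
r^\ell=P^\ell r^0-\sum_{i<\ell}\eta P^{\ell-1-i}\A(\E_i+\N_i)g^i .
\]
Apply \eqref{eq:maxreg} and \eqref{eq:l1} to the terms with $\E_i$, and $[r]\lesssim\|r\|$ to those with $\N_i$. This gives
\[
Y\lesssim t_*\phi(t_*)+(\epsilon_2^2+\delta_n)Y+n^{-7}.
\]
For small $\epsilon_2$ the middle term is absorbed on the left. Hence
\[
\epsilon_1^2\lesssim\frac{m^3Y^2}n\lesssim\frac{m^3}n\Big(1+\frac{t_*}{\log(2+t_*)}\Big).
\]
The right side is $O(\Delta)$ if $t_*\ge n^{1/4}$, and $O(n^{-1/2})$ otherwise. This proves \eqref{eq:goal}. \qed

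\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\alpha_j=\mathbf 1\{j=J\}$ in Task I and $\alpha_j=\mathbf 1\{j\le J\}$ in Task II, and put $d=\sum_jd_j\alpha_j^2$. In both tasks,
\[
(\A^*y)_j=\sqrt{\mu/d}\;\alpha_j/s_j,\qquad Ky=\mu y .
\]
The assumption on $\beta$ implies $\log n\lesssim J\le m$ and $\mu\le m^{O(1)}n^{-1/2}$. For small $c_1$, Theorem~\ref{thm:upper} applies with $t=1/\mu$ and $\Delta\lesssim\beta$, using case (b) for Task I and case (a) for Task II. By \eqref{eq:goal}, $\varepsilon^2\lesssim\beta$. All sums over steps below are restricted to this time interval. Write $\vartheta=\beta^{3/2}+\beta/\log n+\delta_n$ and $\tau_\ell=\mu\eta\ell$.

\paragraph{Reduction to One Direction}
Put $p_\ell=-\langle y,r^\ell\rangle$ and $\bar p_\ell=-\langle y,\bar r^\ell\rangle=(1-\eta\mu)^\ell p_0$. The quantity in the theorem is $\bar p_\ell-p_\ell$. Lemma~\ref{lem:words} gives $|L_j^0|\le s_jm^{O(1)}$ for $j\le m$, so $p_0=1+O(n^{-1/5})$. By Theorem~\ref{thm:upper},
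\begin{equation}\label{eq:p}
p_\ell=e^{-\tau_\ell}+O(\beta+n^{-1/5}).
\end{equation}

Write $g^\ell=-p_\ell\A^*y+\hat g^\ell$. In Task II, $\hat g^\ell=0$. In Task I, $\hat g^\ell$ is $g^\ell$ with lag $J$ removed, and for $j\ne J$,
\[
g_j^{\ell+1}=(1-\eta\mu_j)g_j^\ell-\eta\omega_j\big((\E_\ell+\N_\ell)g^\ell\big)_j,\qquad g_j^0=\omega_jL_j^0 .
\]
Sum the geometric series, use $s_j\omega_j/\mu_j=1/(s_jd_j)$, and apply \eqref{eq:l1}. Since $\sum_\ell\eta\sum_{j\le m}s_j|g_j^\ell|=\sqrt n\,m^{-3/2}\epsilon_1\lesssim(\mu d)^{-1/2}$, we obtain
\[
\hat Y:=\sum_\ell\eta\sum_{j\le m}s_j|\hat g_j^\ell|\lesssim m^{O(1)}+(\beta+\delta_n)(\mu d)^{-1/2}.
\]
Hence $m^{3/2}n^{-1/2}\hat Y\lesssim\vartheta$. By \eqref{eq:l1} again,
\[
\sum_\ell\eta|\langle\A^*y,K_\ell\hat g^\ell\rangle|\lesssim(\beta+\delta_n)\sqrt{\mu d}\,\hat Y+n^{-8}\lesssim\vartheta .
\]

Move the increments due to $\hat g^\ell$ into the disturbances, recalling that $\|U\|,\|V\|\le3$. In both tasks, training is then a path \eqref{eq:path} with
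\[
\gamma_\ell=z_\ell\alpha,\qquad z_\ell=\eta p_\ell\sqrt{\mu/(nd)},\qquad \epsilon\lesssim\sqrt\beta,\qquad \epsilon'\lesssim\vartheta .
\]
Moreover,
\begin{equation}\label{eq:scalar}
p_{\ell+1}=\Big(1-\eta\mu\frac{k_\ell}d\Big)p_\ell+f_\ell,\qquad k_\ell=\int_0^1\langle X(\theta_{\ell+u};\alpha),X(\theta_\ell;\alpha)\rangle_\nu\,du,\qquad \sum_\ell|f_\ell|\lesssim\vartheta .
\end{equation}

\paragraph{Expansion of the Kernel}
Expand the integrand of $k_\ell$ as a polynomial, as in the proof of Proposition~\ref{prop:gram}(a). By \eqref{eq:kernel} and \eqref{eq:major}, its norm $\nn{\cdot}$ is at most $81d$. So the monomials that contain a disturbance or have degree at least three contribute $O(d\vartheta)$.

To find the other monomials, let $\Psi(\theta)=\sum_j\alpha_jZ^\top G^jB$ and $\mathbf g=\nabla\Psi$, with all derivatives taken at $\theta_0$. Put $S=\sum_{i<\ell}z_i$ and $S_2=\sum_{i<i'<\ell}z_iz_{i'}$. Up to degree two,
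\[
\theta_\ell=\theta_0+S\mathbf g+S_2\nabla^2\Psi\,\mathbf g .
\]
The same holds for $\theta_{\ell+u}$, with sums $S',S_2'$ that include a last step $uz_\ell$. The part of the integrand of degree at most two is therefore
\[
\|\mathbf g\|_\nu^2+(S+S')\nabla^2\Psi[\mathbf g,\mathbf g]+(SS'+S_2+S_2')\|\nabla^2\Psi\,\mathbf g\|_\nu^2+\tfrac12(S^2+S'^2)\nabla^3\Psi[\mathbf g,\mathbf g,\mathbf g].
\]

Write $\approx$ for equality up to $m^{O(1)}n^{-1/2}$. Lemma~\ref{lem:words} gives $\|\mathbf g\|_\nu^2\approx d$. The quantities $\nabla^2\Psi[\mathbf g,\mathbf g]$ and $\nabla^3\Psi[\mathbf g,\mathbf g,\mathbf g]$ are sums of $m^{O(1)}$ products whose second charge, as defined in Appendix~\ref{app:random}, is $-1$ and $-2$ respectively. So both are $\approx0$. Since $|z_i|\lesssim n^{-1/2}$ and $\sum_i|z_i|\le1$, we have $SS'+S_2+S_2'\approx2S^2$. We show next that $\|\nabla^2\Psi\,\mathbf g\|^2_\nu\approx Q$ for an explicit $Q\le m^{O(1)}$. It follows that
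\begin{equation}\label{eq:k}
k_\ell=d+2QS^2+O(d\vartheta).
\end{equation}

\paragraph{Computation of $Q$}
Let a dot denote the derivative at $\theta_0$ in direction $\mathbf g$, and let $H=H(\alpha)$. Then
\begin{equation}\label{eq:hess}
\|\nabla^2\Psi\,\mathbf g\|_\nu^2=\frac{\|\dot UHV^\top+UH\dot V^\top\|_F^2}{\nu_W}+\frac{\|\dot U\alpha\|^2}{\nu_F}+\frac{\|\dot V\alpha\|^2}{\nu_C}.
\end{equation}
Since $V^\top V\approx I$,
\[
\dot v_b\approx\frac1{\nu_W}\sum_{p<b}\sum_a\alpha_{a+b-p}\,G_0^pu_a+\frac1{\nu_F}\sum_a\alpha_a\,G_0^bu_a .
\]
By Lemma~\ref{lem:words}, $V^\top\dot V\approx0$, so the cross term in \eqref{eq:hess} is $\approx0$. By the same lemma, the inner products of the vectors $G_0^pu_a$ agree, up to $\approx$, with those of
\[
\mathsf c^p(\mathsf c^*)^ae_\emptyset=\sum_{k=0}^{\min(p,a)}l_1^{p-k}l_2^{a-k}e_\emptyset .
\]
The vectors $l_1^il_2^je_\emptyset$ are orthonormal. In this basis, $\dot v_b$ has coordinates $\big(\frac{b-i}{\nu_W}+\frac1{\nu_F}\big)\alpha_{j+b-i}$ for $0\le i\le b$ and $j\ge0$.

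Now $\|UH\dot V^\top\|_F^2\approx\sum_a\|\sum_b\alpha_{a+b+1}\dot v_b\|^2$. Substitute $k=b-i$, and note that each value $i'=a+i+1$ arises from $i'$ pairs $(a,i)$. The terms of \eqref{eq:hess} containing $\dot V$ thus sum to $\approx Q(\nu_F,\nu_C)$, where
\[
Q(\nu,\nu')=\sum_{i,j\ge0}\Big(\frac i{\nu_W}+\frac1{\nu'}\Big)\bigg(\sum_{k\ge0}\Big(\frac k{\nu_W}+\frac1\nu\Big)\alpha_{i+k}\alpha_{j+k}\bigg)^2 .
\]
By symmetry we may take $Q=Q(\nu_F,\nu_C)+Q(\nu_C,\nu_F)$. Up to factors $1+O(1/J)$,
\begin{align*}
\text{Task I:}\quad&d=\frac J{\nu_W},&Q&=\frac{2J^4}{\nu_W^3}\int_0^1x(1-x)^2dx=\frac{J^4}{6\nu_W^3},\\
\text{Task II:}\quad&d=\frac{J^2}{2\nu_W},&Q&=\frac{J^7}{2\nu_W^3}\int_0^1\!\!\int_0^1x\big(1-\max(x,x')\big)^4dx\,dx'=\frac{J^7}{140\nu_W^3}.
\end{align*}
In both tasks, $2Q/(n\mu d^2)=\beta(1+O(1/J))$.

\paragraph{Solving the Scalar Recursion}
By \eqref{eq:p}, $S=(n\mu d)^{-1/2}\big(1-e^{-\tau_\ell}+O(\beta+n^{-1/5})\big)$. So \eqref{eq:k} becomes
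\[
k_\ell/d=1+\beta(1-e^{-\tau_\ell})^2+O(\vartheta).
\]
Subtract \eqref{eq:scalar} from the recursion for $\bar p_\ell$, and use \eqref{eq:p} and $\eta\mu\le m^{O(1)}n^{-1/2}$:
\[
\bar p_\ell-p_\ell=\sum_{i<\ell}\eta\mu(1-\eta\mu)^{\ell-1-i}p_i\Big(\frac{k_i}d-1\Big)+O(\vartheta)=\beta e^{-\tau}\int_0^\tau(1-e^{-u})^2du+O(\vartheta).
\]
This proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:sharp}}\label{app:cor}

Fix a small constant $c_2$. In case (a), use Task II and put $t'=\min(t,c_2n/\log^3n)$. In case (b), use Task I and put $t'=\min(t,t_T,c_2n/\log^2n)$. The hypothesis on $\Delta$ gives $n^{1/3}\le t'\le n$.

Choose the largest permitted $J$ with $1/\mu\le t'$. Consecutive values of $\mu$ are comparable, and in case (b) the choice $J=T-1$ has $1/\mu=t_T\ge t'$. Hence $1/\mu\asymp t'$, $J\asymp\log n$ and $\beta\asymp\min(\Delta,c_2)$, with constants independent of $c_2$. At $\ell=\lfloor1/(\eta\mu)\rfloor$ we have $\tau\in[\frac12,1]$ and $\eta\ell\le t$. For small $c_2$, the leading term in Theorem~\ref{thm:lower} dominates, so $\err^*\gtrsim\min(\Delta,1)$. The upper bound is Theorem~\ref{thm:upper}.

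Finally, $t_T\asymp\nu_W^{-T}$ for the profile $1-j/T$, and $t_T\asymp\nu_W^{-T}/T$ for the constant profile. When $\sqrt n\le\nu_W^{-T}\le n^2$ we have $T\asymp\log n$. Below this range, both $t_T\log^2n/n$ and $t_TT^2/n$ tend to zero. Above it, both diverge. So $\Delta\to0$ is equivalent to $t_TT^2=o(n)$. \qed

\subsection{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

Let $\rho=\max_{j\in\mathcal I}\rho_j$. Sum \eqref{eq:step} over the first $\ell$ steps and project onto the lags in $\mathcal I$. The terms with $D$ contribute at most $2R\rho\eta\ell$, and those with $\N_i$ contribute $O(n^{-8})$. By \eqref{eq:goal}, \eqref{eq:energy} and Cauchy--Schwarz, those with $\E_i$ contribute at most
\[
O(\Delta+\delta_n)\sqrt\rho\sum_{i<\ell}\eta\|M^*r^i\|\le O(\Delta+\delta_n)\sqrt{\rho\eta\ell}\le R\rho\eta\ell+O\big((\Delta+\delta_n)^2\big).
\]
Adding the three bounds proves the theorem. \qed

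\section{Recursions Driven by a Gaussian Matrix}\label{app:random}

\begin{lemma}\label{lem:powers}
With probability at least $1-e^{-\sqrt n}$, $\|G_0^k\|\le4\sqrt{k+1}$ for all $k\le m^2$.
\end{lemma}

\begin{proof}
We start with the free analogue, whose order of growth is known \cite{ks}. Let $\Lambda_1,\Lambda_2$ be isometries with orthogonal ranges, and put $\Pi=\Lambda_1\Lambda_1^*$. For unit vectors $x,y$, put $x_p=\Lambda_2^{*p}x$ and $y_p=\Lambda_1^{*p}y$. Then
\[
\langle y,(\Lambda_1+\Lambda_2^*)^kx\rangle=\sum_{p=0}^k\big(\langle(I-\Pi)y_p,x_{k-p}\rangle+\langle y_p,\Pi x_{k-p}\rangle\big).
\]
We have $\|(I-\Pi)y_p\|^2=\|y_p\|^2-\|y_{p+1}\|^2$ and $\|\Pi x_p\|^2\le\|x_p\|^2-\|x_{p+1}\|^2$. Cauchy--Schwarz and telescoping give
\begin{equation}\label{eq:free}
\|(\Lambda_1+\Lambda_2^*)^k\|\le2\sqrt{k+1}.
\end{equation}

The free model of $G_0$ is $G_{\rm f}=\Lambda+\Lambda'^*$, where $\Lambda=n^{-1/2}(l_{ab})_{a,b}$ and $\Lambda'=n^{-1/2}(l_{ba})_{a,b}$. These are isometries with $\Lambda'^*\Lambda=I/n$. The isometry $(\Lambda'-\Lambda/n)/\sqrt{1-n^{-2}}$ has range orthogonal to that of $\Lambda$, and is within $O(1/n)$ of $\Lambda'$. So \eqref{eq:free} and the identity
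\begin{equation}\label{eq:tele}
A^k=A_0^k+\sum_{p<k}A_0^p(A-A_0)A^{k-1-p}
\end{equation}
give $\|G_{\rm f}^k\|\le3\sqrt{k+1}$ for $k\le m^2$.

We transfer this bound by linearization, following the method of \cite{ht}. Fix $1\le k\le m^2$. Let $\mathsf M$ be the matrix with $k+1$ block rows that has $I$ on the diagonal and $-G_0$ just below it. Let $\Pi_0$ and $\Pi_k$ project onto the first and last blocks, and put
\[
\mathsf X_z=\begin{pmatrix}z\Pi_0&\mathsf M\\ \mathsf M^\top&z\Pi_k\end{pmatrix},\qquad 0\le z\le\frac1{4\sqrt{k+1}} .
\]
Block $(i,j)$ of $\mathsf M^{-1}$ is $G_0^{i-j}$ for $i\ge j$. So the compression of $\mathsf X_0^{-1}$ to the range of $\Pi_0\oplus\Pi_k$ is the self-adjoint dilation of $G_0^k$. Consequently $\mathsf X_z$ is singular exactly when $1/z$ is a singular value of $G_0^k$.

In the free model, $\|\mathsf X_0^{-1}\|\lesssim m^3$, and $z$ times the compression has norm at most $3/4$. The Woodbury identity gives $\|\mathsf X_z^{-1}\|\lesssim m^6$ there. Apply (F3), with $\sigma=1$, $v^2=2k/n$ and $u=n^{1/3}$, to every $k$ and to a grid of values of $z$ with spacing $1/n$. The spectral error is $o(m^{-6})$. So with the stated probability, every $\mathsf X_z$ is invertible.
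\end{proof}

On this event we also have $\|G_0^j\|\le m^{1+j/m}$ for all $j$. Hence
\[
\mathbb E\Big[\sum_j\|L_j^0\|^2\,\Big|\,G_0\Big]\le n_xn_y\sum_js_j^2\|G_0^j\|^2\lesssim1,
\]
and Markov's inequality gives the probability claimed for $\mathcal B_R$.

A \emph{run} in a word is a maximal block of equal letters. For $1\le k\le m$, let $\mathcal W_k$ be the set of words in $G_0,G_0^\top$ with at most $k$ runs and length at most $m^2$. A \emph{bracket} is a scalar $x^\top wx'$, where $w$ is a word and $x,x'$ are columns of $B_0$ or $Z_0$.

\begin{lemma}\label{lem:words}
With probability at least $1-1/(2n)$, every bracket with $w\in\mathcal W_k$ and $k\le m$ satisfies
\[
\big|x^\top wx'-\mathbf 1\{x=x'\}\nc(w)\big|\le m^{O(k^2)}n^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $\Xi=\max_{i\le m^2}\|G_0^i\|$, so that $\|w\|\le\Xi^k$. For $q\le m^4$ we have $\|\Xi\|_{L^q}\lesssim m$. Indeed, off the event of Lemma~\ref{lem:powers}, use $\Xi\le\max(1,\|G_0\|)^{m^2}$ and the Gaussian tail of $\|G_0\|$. By Cauchy--Schwarz, this part contributes $e^{O(m^6)-\sqrt n/2}$ to $\mathbb E\,\Xi^q$. Put $a(w)=\mathbb E\,n^{-1}\tr w$. The moment bound and \eqref{eq:free} give $|a(w)|,\nc(w)\le m^{O(k)}$.

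Write a nonempty word as $w=\mathsf x^iw'$, where $\mathsf x^i$ is its first run. Apply Gaussian integration by parts to the last letter of that run. Pairing it with an equal letter gives a term $n^{-2}\mathbb E\tr(w_1w_2^\top)$, of size at most $m^{O(k)}/n$. Pairing it with an opposite letter gives $n^{-2}\mathbb E[\tr w_1\tr w_2]$, which equals $a(w_1)a(w_2)$ up to $m^{O(k)}/n$ by (F1). Thus
\[
\Big|a(w)-\sum_{w'\mathsf x^{i-1}=w_1\mathsf x^\top w_2}a(w_1)a(w_2)\Big|\le m^{O(k)}/n .
\]
By (F2), $\nc$ satisfies this recursion with no error.

Let $e_k(l)$ be the maximum of $|a-\nc|$ over words in $\mathcal W_k$ of length at most $l$. For $k=1$ the sum is empty, so $e_1(m^2)\le m^{O(1)}/n$. For $k\ge2$, write the difference of corresponding summands as
\[
(a-\nc)(w_1)\,a(w_2)+\nc(w_1)\,(a-\nc)(w_2).
\]
Here $w_1\in\mathcal W_{k-1}$. If $\nc(w_1)\ne0$, there are two cases. Either $w_1$ is empty, which happens for at most one summand, and $w_2\in\mathcal W_k$ is shorter than $w$ by two. Or $w_1$ contains both letters, and then $w_2\in\mathcal W_{k-1}$. Hence
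\[
e_k(l)\le e_k(l-2)+m^{O(k)}\big(e_{k-1}(m^2)+1/n\big).
\]
Iterating in $l$ and then in $k$ gives $e_k(m^2)\le m^{O(k^2)}/n$.

The bracket has mean $\mathbf 1\{x=x'\}a(w)$. By (F1) with $q=m^2$ and Markov's inequality, it is within $m^{O(k)}n^{-1/2}$ of its mean, except with probability $e^{-m^2}$. There are $e^{O(m\log m)}$ brackets, so a union bound finishes the proof.
\end{proof}

Let $\Gn$ be the intersection of the events in Lemmas~\ref{lem:powers} and~\ref{lem:words}. On it, every bracket with $w\in\mathcal W_k$ has size at most $m^{O(k)}$. At $\theta_0$, both Gram matrices satisfy $\|\Gamma-I\|\le\|\Gamma-I\|_{\rm d}\le\delta_n$. The rest of the argument is deterministic, so the controls may depend on the initialization.

\subsection*{Proof of Proposition~\ref{prop:gram}}

Split each control into \emph{pieces}. For (a), use the single piece $\gamma_\ell$ and put $\varepsilon=\epsilon$. For (b), use one piece for each scalar entry of $\gamma_\ell$ and put $\varepsilon=\epsilon_1$. In either case, the norms $\|\cdot\|_H$ of all the pieces sum to $m^{-3/2}\varepsilon$.

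In \eqref{eq:path}, multiply each piece by its own indeterminate, and multiply all the $\xi_\ell$ by one more indeterminate $\zeta$. Each point of the path becomes a polynomial, whose true value is obtained by setting all indeterminates to $1$. For a matrix polynomial $\mathsf P=\sum_\pi\mathsf P_\pi\pi$, define
\[
\nn{\mathsf P}=\sum_\pi\|\mathsf P_\pi\|\,(c_0/\varepsilon)^{p(\pi)}(c_0/\epsilon')^{p'(\pi)} .
\]
Here $p(\pi)$ is the degree of the monomial $\pi$ in the pieces, $p'(\pi)$ is its degree in $\zeta$, and $c_0$ is a small constant. If $\varepsilon$ or $\epsilon'$ is zero, we omit the corresponding indeterminates. This norm is submultiplicative. We take $\epsilon_0=c_0/4$, so the norm also bounds the true value of $\mathsf P$.

\paragraph{A Bound on All Orders}
We claim that, along the whole path,
\begin{equation}\label{eq:major}
\nn U\le3,\qquad \nn V\le3 .
\end{equation}
At $\theta_0$ both norms are at most $2$. Suppose \eqref{eq:major} holds at $\theta_0,\dots,\theta_\ell$. By \eqref{eq:X}, on the next segment $\nn{G-G_0}$, $\nn{B-B_0}$ and $\nn{Z-Z_0}$ are $O(c_0m^{-3/2})$. Let $V_0$ be the initial value of $V$, and let $\mathsf S$ shift block columns one place to the right. By \eqref{eq:tele},
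\[
V=V_0+\big[G_0^b(B-B_0)\big]_{b\le m}+\sum_{p<m}G_0^p(G-G_0)V\mathsf S^{p+1}.
\]
Lemma~\ref{lem:powers} gives $\sum_{p\le m}\|G_0^p\|\lesssim m^{3/2}$. Hence $\nn V\le2+O(c_0)(1+\nn V)$, and $\nn V\le3$ for small $c_0$. The argument for $U$ is the same. In the same way, \eqref{eq:tele} gives $\max_{k\le m}\|G^k\|\le8\sqrt{m+1}\le m$.

So $\nn\Gamma\le9$. The monomials containing $\zeta$ therefore contribute $O(\epsilon')$ in operator norm, and $O(m\epsilon')$ in $\|\cdot\|_{\rm d}$. We discard them. With $q=\varepsilon/c_0\le1/4$, the others satisfy
\begin{equation}\label{eq:degree}
\sum_{p(\pi)=p}\|\Gamma_\pi\|\le9q^p .
\end{equation}

\paragraph{Charges}
An entry of the block $\Gamma_{ab}$ is a product of symbols $G,B,Z$ and their transposes, evaluated at points of the path. Expand it by writing each symbol as its initial value plus its earlier increments, and repeating this inside the increments. By \eqref{eq:X}, choosing an increment of lag $j$ makes one of the substitutions
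\[
G\mapsto(G^\top)^iZ\gamma_{\ell j}B^\top(G^\top)^{j-1-i},\qquad B\mapsto(G^\top)^jZ\gamma_{\ell j},\qquad Z^\top\mapsto\gamma_{\ell j}B^\top(G^\top)^j,
\]
or its transpose, times a bounded scalar. Here $0\le i<j$.

Let $1\le p\le p_*:=\lceil\log_2m\rceil$. After each $\gamma_{\ell j}$ is split into entries, a term of degree $p$ is a coefficient times a product of at most $p+1$ brackets. These contain at most $3p+2$ runs and at most $m^2$ symbols in total. Each substitution chooses a symbol, a value of $i$ and an entry of a control. So the absolute coefficients of the terms of degree $p$ sum to at most
\[
\Big(O(m^3)\sum_\ell|\gamma_\ell|_1\Big)^p\le m^{O(p)}\varepsilon^p .
\]

Define the \emph{charge} of a product to be the pair
\[
(\#G-\#G^\top,\ \#Z^\top-\#Z).
\]
A bracket with nonzero charge has $\nc(w)=0$ or $x\ne x'$, so Lemma~\ref{lem:words} makes it small. Charges add under multiplication, so a term with nonzero charge contains such a bracket. Hence, in any entry, the terms of degree $p$ with nonzero charge have total absolute value at most
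\begin{equation}\label{eq:charged}
m^{O(p^2)}n^{-1/2}\varepsilon^p .
\end{equation}

An entry of $\Gamma_{ab}$ starts with charge $(\pm(a-b),0)$. Each displayed substitution adds $(-j,-1)$, and each transposed one adds $(j,1)$. So a term with lags $j_1,\dots,j_p$ can have zero charge only if
\begin{equation}\label{eq:rule}
p\text{ is even}\qquad\text{and}\qquad a-b\in\{\pm j_1\pm\dots\pm j_p\}.
\end{equation}

\paragraph{Summing the Expansion}
The part of $\Gamma$ of degree zero is $I+O(\delta_n)$. By \eqref{eq:charged} and \eqref{eq:rule}, the part of degree one is $O(\delta_n)$. Both estimates hold in $\|\cdot\|_{\rm d}$. By \eqref{eq:degree}, the higher degrees contribute $O(q^2)$ in operator norm. This proves (a).

For (b), each monomial $\pi$ determines its lags $j_1,\dots,j_p$. Let $2\le p\le p_*$. The part of $\Gamma_\pi$ on the diagonals allowed by \eqref{eq:rule} has $\|\cdot\|_{\rm d}$ norm at most $2^p\|\Gamma_\pi\|$. By \eqref{eq:degree}, these parts contribute at most $9\sum_{p\ge2}(2q)^p\lesssim q^2$.

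The other diagonals contain only terms of nonzero charge. Since $m^{O(p_*^2)}=n^{o(1)}$, \eqref{eq:charged} bounds their total contribution by $\varepsilon^2$. Finally, the degrees above $p_*$ contribute at most $9(2m+1)\sum_{p>p_*}q^p\lesssim q^2$. This proves (b). \qed

\end{document}
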